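# Dimension-Independent Sampling of Robust Control Contraction Metrics for Bilinear Koopman Models with Few Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that robust control contraction metrics (RCCMs) for discrete-time bilinear models can be synthesized from a number of samples that does not depend on the state dimension. The domain is the Euclidean unit ball intersected with linear constraints. We fix the number of inputs, the rank of the constraints, norm bounds on the model and certificate, the contraction rate, a positive disturbance radius and an accuracy. We construct a sampled semidefinite program that is feasible whenever any certificate with these constants exists, however irregular. Every solution yields a smooth certificate on the whole domain, with the same tightening coefficients for the linear state and input constraints. The losses in rate, disturbance gain and disturbance radius are arbitrarily small, and the condition number grows by a dimension-independent factor. For fixed constants, this gives a synthesis method that is polynomial in the lifted dimension, together with tube guarantees for model predictive control (MPC). The new certificate depends on a bounded number of linear features of the state. This bound is exponential in the fixed constants, which we show to be unavoidable, and our sample bound is doubly exponential. No dimension-independent feature bound exists for quadratic dynamics or for a growing number of inputs.

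## I. Introduction

Control contraction metrics turn the design of nonlinear tracking controllers into a convex problem [1], [2]. Their robust versions bound the effect of disturbances [3] and provide the constraint tightening for tube MPC [4]. The convex problem has a matrix unknown at every state, however, and this limits its use in high dimensions. The difficulty is pronounced for Koopman models, which obtain bilinear dynamics by enlarging the state.

De Jong and Lazar [5] recently developed RCCM-based tube MPC directly in the lifted space. They train a neural metric on a sparse set of samples near the image of the lifting map. Their closed-loop theorems need the contraction inequality throughout the tube, whereas training only promotes it on the samples. A tube is full-dimensional, so covering it finely takes exponentially many points. This leaves open whether a sparse sample set can certify the whole domain, and whether it can do so whenever a certificate exists.

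Existing methods do not settle this question. Sum-of-squares methods [6] search among metrics of a prescribed degree. Mesh-based methods have converse theorems [7], but their size is exponential in the dimension. Guarantees for learned certificates are probabilistic, or rely on coverings or interval bounds for a given network [8]–[10]. Scalable constructions are available under separability or small-gain assumptions [11], [12], which a learned lifting need not satisfy.

We answer both parts of the question affirmatively for bilinear models with few inputs. The domain is the unit ball intersected with linear constraints. Throughout, *dimension-independent* means depending only on the number of inputs, the rank of the constraints, the norm bounds, the contraction rate, the disturbance radius $\bar w>0$ and an accuracy $\varepsilon$. The contributions are the following.

- **(C1)** We construct a sample set of dimension-independent size such that every solution of the sampled contraction inequalities yields a smooth RCCM on the whole domain. The rate, disturbance gain and disturbance radius change by factors $1\pm\varepsilon$, and the tightening coefficients of the linear constraints are unchanged. The condition number may grow by a dimension-independent factor (Theorem 1).
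- **(C2)** The resulting controller tracks every nominal trajectory that satisfies the tightened constraints, for disturbances of norm at most $(1-\varepsilon)\bar w$. The larger condition number does not enter the tightening (Theorem 2).
- **(C3)** For fixed constants, polynomially many arithmetic operations in the lifted dimension either produce a certificate with slightly relaxed constants or prove that none exists with the original ones (Corollary 1).
- **(C4)** The certificate depends on a dimension-independent number of linear features. This property fails without bilinearity or without a bound on the number of inputs, and exponential dependence on the remaining constants is necessary (Proposition 1).

Our sample bound is doubly exponential in the fixed constants. The results therefore determine how the problem scales with dimension, but they do not supply practical sample sizes.

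*Related work:* Higuchi and Sato [13] avoid the lifted dimension by projecting predictions back to the original state space. Path-dependent Lyapunov inequalities [14] and abstractions built from input sequences [15] avoid state grids by storing past inputs. Here the metric is a function of the current lifted state alone, as required in [5]. Krylov spaces are standard in bilinear model reduction [16]. We use them to place samples, and the certificate holds for the unreduced model. The averaged projections in Lemma 2 are the classical quasicentral approximate units of operator theory [17], [18]. To our knowledge, their use for contraction certificates and the resulting extension theorem are new.

Section II defines the certificates, Section III constructs the sampled problem and Section IV extends its solutions. Section V treats the closed loop and Section VI the computational cost. Section VII gives the lower bounds, and Section VIII concludes.

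### Notations and basic definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\delta\|_M^2:=\delta^\top M\delta$ and $[E,T]:=ET-TE$. Absolute values and inequalities of vectors are componentwise. The vector of ones is $\mathbf 1$, the $j$-th unit vector is $e_j$, and $C_j$ is the $j$-th row of $C$. An $h$-net of a set is a finite subset within distance $h$ of each of its points. We repeatedly use

$$(x+\eta y)^2\le(1+\eta)(x^2+\eta y^2),\qquad \eta\ge0. \tag{1}$$

## II. Preliminaries on Contraction Certificates for Bilinear Models

Consider the bilinear model

$$z_{k+1}=f(z_k,u_k)+w_k,\qquad f(z,u):=Az+B_0u+\sum_{i=1}^{n_u}u_iB_iz, \tag{2}$$

where $z_k\in\mathbb R^{n_z}$ is the lifted state and $w_k$ is the model mismatch. Its Jacobians are

$$A(u):=A+\sum_{i=1}^{n_u}u_iB_i,\qquad B(z):=B_0+\begin{bmatrix}B_1z&\cdots&B_{n_u}z\end{bmatrix}.$$

The state and input sets are

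$$\mathbb Z:=\{z:\|z\|\le1,\ Cz\le\mathbf 1\},\qquad \mathbb U:=\{u:Du\le\mathbf 1\},$$

and $n_c:=\operatorname{rank}C$. The linear inequalities are the physical constraints. The ball delimits the region in which a certificate is sought, and its radius is normalized by scaling $z$.

**Assumption 1.** The set $\mathbb U$ lies in the unit ball, and $a\ge1$ satisfies

$$\|A(u)\|\le a\ \ (u\in\mathbb U),\qquad \|B_0\|\le a,\qquad \Big\|\sum_{i=1}^{n_u} v_iB_i\Big\|\le a\|v\|\ \ (v\in\mathbb R^{n_u}).$$

In particular, $A(\cdot)$ and $B(\cdot)$ are $a$-Lipschitz. We assume neither sparsity nor open-loop stability.

**Definition 1 (Certificate).** A *$\bar w$-transition* in $\Omega\subseteq\mathbb R^{n_z}$ is a triple $(z,u,z^+)\in\Omega\times\mathbb U\times\Omega$ with $\|z^+-f(z,u)\|\le\bar w$. Functions $M(z)\succ0$ and $K(z)$ form a *certificate on $\Omega$ with parameters $(\alpha,\nu,\bar w)$* if

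$$\|(A(u)+B(z)K(z))\delta+\omega\|^2_{M(z^+)}\le(1-\alpha)\|\delta\|^2_{M(z)}+\nu\|\omega\|^2 \tag{3}$$

for every $\bar w$-transition in $\Omega$ and all $\delta,\omega\in\mathbb R^{n_z}$. The certificate is *$\kappa$-bounded* if, for all $z\in\Omega$ and all $\delta$,

$$\kappa^{-1}\|\delta\|\le\|\delta\|_{M(z)}\le\kappa\|\delta\|,\qquad \|K(z)\delta\|\le\kappa\|\delta\|_{M(z)}. \tag{4}$$

It has *tightening* $(c^z,c^u)$, a pair of vectors with positive entries, if

$$|C\delta|\le c^z\|\delta\|_{M(z)},\qquad |DK(z)\delta|\le c^u\|\delta\|_{M(z)}. \tag{5}$$

No continuity is required. The coefficients in (5) multiply the tube radius in the tightened constraints of tube MPC [4], [5].

Set $W:=M(z)^{-1}$, $W^+:=M(z^+)^{-1}$ and $L:=K(z)W$. For any matrix $G$, a Schur complement shows that

$$\begin{bmatrix}W^+&G&I\\G^\top&(1-\alpha)W&0\\I&0&\nu I\end{bmatrix}\succeq0 \tag{6}$$

is equivalent to (3) with closed-loop matrix $GW^{-1}$. For $G=A(u)W+B(z)L$, this is the linear matrix inequality (LMI) of [5]. We impose it only on transitions that remain in the domain, which suffices for Theorem 2. Conditions (4) and (5) are equivalent to

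$$\kappa^{-2}I\preceq W\preceq\kappa^2I,\quad \begin{bmatrix}\kappa^2I&L\\L^\top&W\end{bmatrix}\succeq0,\quad C_jWC_j^\top\le(c_j^z)^2,\quad \begin{bmatrix}(c_j^u)^2&D_jL\\(D_jL)^\top&W\end{bmatrix}\succeq0 \tag{7}$$

for all rows $j$. These conditions are convex in $(W,L)$ and imply $\|L\|\le\kappa^2$.

## III. Sparse Sampling on a Krylov Slice

This section constructs the samples and interpolates them on a low-dimensional slice of $\mathbb Z$.

### A. The sampled problem

Fix $\alpha\in(0,1)$, $\bar w\in(0,1]$, $\kappa\ge1$, $\nu\in[\kappa^{-2},\kappa^2]$, a tightening $(c^z,c^u)$ and $\varepsilon\in(0,1/2]$. The condition on $\nu$ can always be met by increasing $\kappa$. Define

$$\eta:=\frac{\varepsilon\alpha}{6},\qquad \Lambda:=\frac{a^2\kappa^4}{\eta},\qquad J:=\Big\lceil\frac{36\Lambda^2}{\bar w}\Big\rceil,\qquad h:=\frac{\eta\bar w}{6a\kappa^6}. \tag{8}$$

Starting from the input and constraint directions, let

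$$V_0:=\operatorname{im}B_0+\operatorname{im}C^\top,\qquad V_{j+1}:=V_j+\sum_{T\in\{A,B_1,\dots,B_{n_u}\}}\big(TV_j+T^\top V_j\big). \tag{9}$$

Put $V:=V_{3J}$. We call $\mathbb Z\cap V$ the *slice*. Choose $h$-nets $\mathcal Y=\{y_i\}$ of the slice and $\mathcal U$ of $\mathbb U$. By (9) and the usual volume bound, the nets can be chosen so that

$$d:=\dim V\le(n_u+n_c)(2n_u+3)^{3J},\qquad |\mathcal Y|\le(3/h)^d,\qquad |\mathcal U|\le(3/h)^{n_u}. \tag{10}$$

None of these bounds involves $n_z$.

**Problem 1 (Sampled certificate).** Find symmetric matrices $W_i\in\mathbb R^{n_z\times n_z}$ and matrices $L_i\in\mathbb R^{n_u\times n_z}$, one pair for each $y_i\in\mathcal Y$, such that:

1. each pair $(W_i,L_i)$ satisfies (7);
2. whenever $\hat u\in\mathcal U$ and $\|y_l-f(y_i,\hat u)\|\le\bar w$, inequality (6) holds with $W=W_i$, $W^+=W_l$ and $G=A(\hat u)W_i+B(y_i)L_i$.

### B. Interpolation on the slice

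Take smooth functions $\varphi_i\ge0$ that sum to one on a neighborhood of the slice, with $\varphi_i(y)=0$ for $\|y-y_i\|\ge2h$. Given a solution of Problem 1, define

$$W(y):=\sum_i\varphi_i(y)W_i,\quad L(y):=\sum_i\varphi_i(y)L_i,\quad M:=W^{-1},\quad K:=LM. \tag{11}$$

Write $\sigma:=1-\alpha+2\eta$, and note that $\sigma+\eta\le1-\eta$.

**Lemma 1 (Certificate on the slice).** The functions (11) satisfy (4) and (5) on the slice. For every $(1-\eta)\bar w$-transition $(y,u,y^+)$ in the slice,

$$\|(A(u)+B(y)K(y))\delta+\omega\|^2_{M(y^+)}\le\sigma\|\delta\|^2_{M(y)}+(1+\eta)\nu\|\omega\|^2. \tag{12}$$

*Proof.* The first claim follows from convexity of (7). Choose $\hat u\in\mathcal U$ with $\|u-\hat u\|\le h$. We have

$$f(y,u)-f(y_i,\hat u)=A(u)(y-y_i)+B(y_i)(u-\hat u).$$

Hence $\varphi_i(y)\varphi_l(y^+)>0$ implies

$$\|y_l-f(y_i,\hat u)\|\le(1-\eta)\bar w+2h+2ah+2ah\le\bar w.$$

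Average the corresponding LMIs with weights $\varphi_i(y)\varphi_l(y^+)$. This gives (3) for $M(y)$ and $M(y^+)$, with closed-loop matrix

$$\hat A:=A(\hat u)+\sum_i\varphi_i(y)B(y_i)L_iM(y).$$

The difference $\Delta:=A(u)+B(y)K(y)-\hat A$ has norm at most $ah+2ah\kappa^4$. Therefore

$$\|\Delta\delta\|_{M(y^+)}\le3a\kappa^6h\|\delta\|_{M(y)}\le\eta\|\delta\|_{M(y)}.$$

The triangle inequality, (1) and $(1+\eta)(1-\alpha+\eta)\le\sigma$ now give (12). ∎

## IV. Extension of the Certificate to the Lifted Space

Points of $\mathbb Z$ can be far from the slice, so continuity cannot extend Lemma 1 to them. Instead, we map every transition to a transition in the slice with an only slightly larger disturbance. We then construct a second quadratic form for the directions that this map discards.

### A. Projections that almost commute with the dynamics

Let $P_j$ be the orthogonal projector onto $V_j$, and define

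$$E_\ell:=\frac1J\sum_{j=\ell}^{\ell+J-1}P_j\quad(\ell\in\{0,2J\}),\qquad E:=E_{2J}.$$

Each $E_\ell$ is symmetric, has norm at most one, and is the identity on $V_\ell$. Consequently,

$$E_\ell B_0=B_0,\quad CE_\ell=C,\quad E_\ell\mathbb Z\subseteq\mathbb Z\cap V,\quad E_0E=E_0,\quad \|P_{2J}\delta\|\le\|E\delta\|. \tag{13}$$

Let $\mathbb Z_E:=\{z:Ez\in\mathbb Z\}$. This set contains $\mathbb Z$. For $z\in\mathbb Z_E$, both $Ez$ and $E_0z$ belong to the slice.

**Lemma 2 (Projected transitions).** For $T\in\operatorname{span}\{A,B_1,\dots,B_{n_u}\}$,

$$\|[E_\ell,T]z\|\le\frac{2\|T\|}{J}\|P_{\ell+J}z\|. \tag{14}$$

If $(z,u,z^+)$ is a $(1-\varepsilon)\bar w$-transition in $\mathbb Z_E$, then $(E_0z,u,E_0z^+)$ is a $(1-\eta)\bar w$-transition in the slice. If also $\|z\|\le4\Lambda$, then so is $(Ez,u,Ez^+)$.

*Proof.* The projectors $Q_j:=P_j-P_{j-1}$, with $P_{-1}:=0$, are mutually orthogonal. Since $T$ and $T^\top$ map each $V_j$ into $V_{j+1}$,

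$$(I-P_j)TP_j=Q_{j+1}TQ_j,\qquad P_jT(I-P_j)=Q_jTQ_{j+1}.$$

It follows that

$$[E_\ell,T]=\frac1J\sum_{j=\ell}^{\ell+J-1}Q_jTQ_{j+1}-\frac1J\sum_{j=\ell}^{\ell+J-1}Q_{j+1}TQ_j.$$

Within either sum, the terms act on orthogonal components of $P_{\ell+J}z$ and have orthogonal ranges. Pythagoras' theorem gives (14).

Since $E_\ell B_0=B_0$,

$$E_\ell z^+-f(E_\ell z,u)=E_\ell\big(z^+-f(z,u)\big)+[E_\ell,A(u)]z.$$

For $\ell=0$, we have $\|P_Jz\|\le\|Ez\|\le1$. For $\ell=2J$, we have $\|z\|\le4\Lambda$ by assumption. In both cases the commutator term has norm at most $8a\Lambda/J\le\eta\bar w$, because $a\le\eta\Lambda$. Finally, $1-\varepsilon+\eta\le1-\eta$. ∎

### B. A metric for the remaining directions

For $z\in\mathbb Z_E$, define positive semidefinite matrices $S_j(z)$ and $S(z)$ by

$$\|\delta\|^2_{S_j(z)}:=\min_{v\in V_j}\|\delta+v\|^2_{M(E_0z)},\qquad S(z):=\frac1J\sum_{j=J}^{2J-1}S_j(z). \tag{15}$$

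Each $S_j(z)$ is given by a Schur complement of $M(E_0z)$ and is therefore smooth in $z$. For $j\le2J$, (4) gives

$$\kappa^{-1}\|(I-P_{2J})\delta\|\le\|\delta\|_{S_j(z)}\le\kappa\|\delta\|.$$

Together with (13), this yields

$$S(z)\preceq\kappa^2I,\qquad \|\delta\|^2\le\|E\delta\|^2+\kappa^2\|\delta\|^2_{S(z)}. \tag{16}$$

The next lemma shows that $S$ contracts without feedback, up to a term that depends only on $E\delta$.

**Lemma 3 (Contraction of the remaining directions).** For every $(1-\varepsilon)\bar w$-transition $(z,u,z^+)$ in $\mathbb Z_E$ and all $\delta,\omega$,

$$\|A(u)\delta+\omega\|^2_{S(z^+)}\le(\sigma+\eta)\|\delta\|^2_{S(z)}+\|E\delta\|^2+2\kappa^2\|\omega\|^2. \tag{17}$$

*Proof.* Put $y:=E_0z$ and $\xi:=A(u)\delta+\omega$. Since $y\in V_{J-1}$, the columns of $B(y)$ lie in $V_J$. For $j\ge J$ and $v\in V_j$, it follows that

$$(A(u)+B(y)K(y))(\delta+v)+\omega\in\xi+V_{j+1}.$$

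By Lemma 2, inequality (12) applies to $(y,u,E_0z^+)$. Taking the minimizing $v$ in (15) gives

$$\|\xi\|^2_{S_{j+1}(z^+)}\le\sigma\|\delta\|^2_{S_j(z)}+(1+\eta)\nu\|\omega\|^2.$$

Average over $j=J,\dots,2J-1$. The only term of $S(z^+)$ missing on the left is $S_J(z^+)/J$, so

$$\|\xi\|^2_{S(z^+)}\le\sigma\|\delta\|^2_{S(z)}+(1+\eta)\nu\|\omega\|^2+\frac{\kappa^2}{J}\|\xi\|^2.$$

Since $J\ge2\Lambda$, (16) bounds the last term by

$$\frac{2a^2\kappa^2}{J}\big(\|\delta\|^2+\|\omega\|^2\big)\le\frac{\eta}{\kappa^2}\big(\|\delta\|^2+\|\omega\|^2\big)\le\eta\|\delta\|^2_{S(z)}+\|E\delta\|^2+\eta\|\omega\|^2.$$

The claim follows from $(1+\eta)\nu+\eta\le2\kappa^2$. ∎

Because (2) is affine in the state, the same estimate also bounds the state itself. Define

$$\Gamma:=\{z\in\mathbb Z_E:\|z\|^2_{S(z)}\le9a^2\kappa^2/\eta\}.$$

**Lemma 4 (Domain of the extension).** The set $\Gamma$ is compact and contains $\mathbb Z$, and $\|z\|^2\le10\Lambda$ on $\Gamma$. If $z\in\Gamma$ and $(z,u,z^+)$ is a $(1-\varepsilon)\bar w$-transition in $\mathbb Z_E$, then $z^+\in\Gamma$.

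*Proof.* The set is closed by continuity of $S$. The two inequalities in (16) give $\mathbb Z\subseteq\Gamma$ and $\|z\|^2\le1+9\Lambda$ on $\Gamma$. For the last claim, write $z^+=A(u)z+\omega$, where $\|\omega\|\le a+\bar w\le2a$. Then (17) with $\delta=z$ gives

$$\|z^+\|^2_{S(z^+)}\le(1-\eta)\frac{9a^2\kappa^2}{\eta}+1+8a^2\kappa^2\le\frac{9a^2\kappa^2}{\eta}.\qquad∎$$

### C. Main result

The extended certificate is

$$\tilde M(z):=E\,M(Ez)\,E+\vartheta S(z),\qquad \tilde K(z):=K(Ez)\,E,\qquad \vartheta:=(14\Lambda)^{-2}. \tag{18}$$

Set

$$\tilde\alpha:=(1-\varepsilon)\alpha,\qquad \tilde\nu:=(1+\varepsilon)\nu,\qquad \tilde w:=(1-\varepsilon)\bar w,\qquad \tilde\kappa:=14\kappa\Lambda=\frac{84a^2\kappa^5}{\varepsilon\alpha}.$$

**Theorem 1 (Dimension-independent sampling).** Let Assumption 1 hold, and choose the constants and samples as in Section III-A.

(i) If a $\kappa$-bounded certificate on $\mathbb Z$ with parameters $(\alpha,\nu,\bar w)$ and tightening $(c^z,c^u)$ exists, then Problem 1 is feasible.

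(ii) For every solution of Problem 1, the pair (18) is a smooth $\tilde\kappa$-bounded certificate on $\Gamma\supseteq\mathbb Z$, with parameters $(\tilde\alpha,\tilde\nu,\tilde w)$ and the same tightening $(c^z,c^u)$. It depends on $z$ only through the orthogonal projection of $z$ onto $V$, and it satisfies

$$\|E\delta\|\le\kappa\|\delta\|_{\tilde M(z)}. \tag{19}$$

*Proof.* For (i), evaluate the given certificate on $\mathcal Y$.

For (ii), smoothness and dependence on the projection follow from (11), (15) and (18). Fix $z\in\Gamma$ and $\delta$, and write

$$y:=Ez,\qquad v:=K(y)E\delta,\qquad p:=\|E\delta\|^2_{M(y)},\qquad s:=\|\delta\|^2_{S(z)}.$$

Thus $q:=\|\delta\|^2_{\tilde M(z)}$ equals $p+\vartheta s$.

*Bounds and tightening.* By (4), $\|E\delta\|\le\kappa\sqrt p$ and $\|v\|\le\kappa\sqrt p$. This proves (19) and the gain bound. By (16),

$$\|\delta\|^2\le\kappa^2(p+s)\le\tilde\kappa^2q,\qquad q\le2\kappa^2\|\delta\|^2.$$

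Hence the pair is $\tilde\kappa$-bounded. Since $C\delta=CE\delta$, Lemma 1 gives $|C\delta|\le c^z\sqrt p$ and $|Dv|\le c^u\sqrt p$. As $p\le q$, the tightening is unchanged.

*Projected part.* Let $(z,u,z^+)$ be a $\tilde w$-transition in $\Gamma$, and put

$$\delta^+:=A(u)\delta+B(z)v+\omega.$$

Let $p^+,s^+,q^+$ be the corresponding quantities at $(z^+,\delta^+)$. Bilinearity gives

$$E\delta^+=(A(u)+B(y)K(y))E\delta+E\omega+r,$$

where

$$r:=[E,A(u)]\delta+\Big[E,\sum_{i=1}^{n_u}v_iB_i\Big]z.$$

Lemma 4 gives $\|z\|\le4\Lambda$. By (14) and $a\kappa^2\le\eta\Lambda$,

$$\|r\|_{M(Ez^+)}\le\frac{2a\kappa}{J}\big(\|\delta\|+4\Lambda\|v\|\big)\le\frac{36a\kappa^2\Lambda}{J}\sqrt q\le\eta\sqrt q.$$

By Lemma 2, inequality (12) applies to $(y,u,Ez^+)$. Combining it with (1) and $\|E\omega\|\le\|\omega\|$ yields

$$p^+\le(\sigma+\eta)p+2\eta q+(1+\eta)^2\nu\|\omega\|^2. \tag{20}$$

*Remaining part.* On $\Gamma$ we have $\|B(z)\|^2\le a^2(1+\|z\|)^2\le40a^2\Lambda$. Apply (17) with $B(z)v+\omega$ in place of $\omega$:

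$$s^+\le(\sigma+\eta)s+\kappa^2p+160a^2\kappa^4\Lambda p+4\kappa^2\|\omega\|^2.$$

The total coefficient of $p$ is at most $161\eta\Lambda^2$. Moreover, $4\kappa^2\le4\kappa^4\nu\le4\eta\Lambda\nu$. Multiplication by $\vartheta=1/(196\Lambda^2)$ therefore gives

$$\vartheta s^+\le(\sigma+\eta)\vartheta s+\eta p+\eta\nu\|\omega\|^2. \tag{21}$$

Adding (20) and (21), we obtain

$$q^+\le(\sigma+4\eta)q+(1+4\eta)\nu\|\omega\|^2\le(1-\tilde\alpha)q+\tilde\nu\|\omega\|^2.$$

This is (3) for the extended certificate. ∎

**Remark 1 (Learned certificates).** If the values of a neural network on $\mathcal Y$ solve Problem 1, then (11) and (18) turn them into a certificate on all of $\mathbb Z$. No Lipschitz bound on the network is needed. If Problem 1 is infeasible, then no architecture can attain the prescribed constants.

**Remark 2 (Optimal tightening).** Conditions (7) are linear in the squared tightening coefficients, so a weighted sum of these squares can be minimized in Problem 1. By Theorem 1(i), the optimal value is no larger than that of any $\kappa$-bounded certificate with parameters $(\alpha,\nu,\bar w)$.

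## V. Robust MPC Guarantees

Theorem 1 weakens the lower bound on the metric. This might seem to require additional tightening of the ball that delimits the domain. Inequality (19) and Lemma 4 make that unnecessary.

For $\bar\delta>0$, define the tube radius as in [5]:

$$\delta_{\max}:=\frac{\sqrt{\tilde\nu}\,\bar\delta}{1-\sqrt{1-\tilde\alpha}}.$$

As $\varepsilon\to0$, it tends to the radius associated with $(\alpha,\nu)$. Consider a nominal trajectory $\bar z_{k+1}=f(\bar z_k,\bar u_k)+w_k^0$ that satisfies

$$\|\bar z_k\|+\kappa\delta_{\max}\le1,\qquad C\bar z_k+c^z\delta_{\max}\le\mathbf 1,\qquad D\bar u_k+c^u\delta_{\max}\le\mathbf 1. \tag{22}$$

The first condition contains the original bound $\kappa$. The term $w_k^0$ allows the MPC to adjust its initial state, as in [5].

Let $\gamma_k:[0,1]\to\Gamma$ be a Lipschitz path from $\bar z_k$ to $z_k$ whose $\tilde M$-length $d_k$ is minimal among such paths in $\Gamma$. The feedback is

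$$u_k=\bar u_k+\int_0^1\tilde K(\gamma_k(t))\gamma_k'(t)\,dt. \tag{23}$$

**Theorem 2 (Constraint satisfaction and tracking).** In the setting of Theorem 1, let Problem 1 be feasible and let $z_0=\bar z_0$. Suppose that, for all $k$, conditions (22) hold and

$$\|w_k\|\le\tilde w,\qquad \|w_k^0\|\le\tilde w,\qquad \|w_k-w_k^0\|\le\bar\delta.$$

Then (23) is well defined for all $k$, and

$$d_{k+1}^2\le(1-\tilde\alpha)d_k^2+\tilde\nu\|w_k-w_k^0\|^2,\qquad d_k\le\delta_{\max}, \tag{24}$$

$$|C(z_k-\bar z_k)|\le c^zd_k,\qquad |D(u_k-\bar u_k)|\le c^ud_k,\qquad \|z_k-\bar z_k\|\le\tilde\kappa d_k. \tag{25}$$

In particular, $Cz_k\le\mathbf 1$ and $Du_k\le\mathbf 1$ for all $k$.

*Proof.* We adapt the path argument used in [4], [5]. Suppose that $\bar z_k$ and $z_k$ are joined in $\Gamma$ by a path of length at most $\delta_{\max}$. This holds for $k=0$. Since $\Gamma$ is compact, the Arzelà–Ascoli theorem and lower semicontinuity of length give a shortest path $\gamma$. Parameterize it with constant $\tilde M$-speed $d_k$, and set

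$$v(t):=\bar u_k+\int_0^t\tilde K(\gamma(\tau))\gamma'(\tau)\,d\tau.$$

Integrating the bounds of Theorem 1(ii) along $\gamma$ proves (25). With (22), it also shows that $v(t)\in\mathbb U$ for all $t$.

The path

$$\gamma^+(t):=f(\gamma(t),v(t))+tw_k+(1-t)w_k^0$$

joins $\bar z_{k+1}$ to $z_{k+1}$, and its disturbance has norm at most $\tilde w$. Let $t^*\in[0,1]$ be maximal such that $\gamma^+([0,t^*])\subseteq\mathbb Z_E$. By Lemma 4, this part of the path lies in $\Gamma$. Theorem 1 then gives, almost everywhere on $[0,t^*]$,

$$\|(\gamma^+)'(t)\|^2_{\tilde M(\gamma^+(t))}\le(1-\tilde\alpha)d_k^2+\tilde\nu\|w_k-w_k^0\|^2\le\delta_{\max}^2.$$

Using (19), the tightening and $CE=C$, we obtain

$$\|E\gamma^+(t^*)\|\le\|\bar z_{k+1}\|+\kappa t^*\delta_{\max},\qquad CE\gamma^+(t^*)\le C\bar z_{k+1}+c^zt^*\delta_{\max}.$$

If $t^*<1$, then (22) places $E\gamma^+(t^*)$ in the interior of $\mathbb Z$, contradicting maximality. Hence the whole path lies in $\Gamma$. Its speed bound proves (24) and completes the induction. ∎

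**Remark 3 (Relation to the nominal MPC).** Inequalities (24) and (25) give input-to-state stability of the tracking error with respect to $w_k-w_k^0$. Recursive feasibility and convergence of the nominal MPC remain separate design requirements. The unit ball is not enforced as a physical constraint: the theorem guarantees $\|Ez_k\|\le1$ and $z_k\in\Gamma$.

## VI. Computational Complexity

Problem 1 has $|\mathcal Y|$ pairs of matrix unknowns and at most $|\mathcal Y|^2|\mathcal U|$ contraction LMIs, each of order $3n_z$. We count operations in exact real arithmetic, including comparisons and square roots.

**Corollary 1 (Polynomial dependence on the lifted dimension).** Fix $n_u$, $\mathbb U$, the number of rows of $C$, and the constants $a,\alpha,\nu,\bar w,\kappa,c^z,c^u,\varepsilon$. For models satisfying Assumption 1, there is an algorithm that uses polynomially many operations in $n_z$ and does one of the following:

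1. It correctly reports that no $\kappa$-bounded certificate on $\mathbb Z$ has parameters $(\alpha,\nu,\bar w)$ and tightening $(c^z,c^u)$.
2. It returns a smooth certificate on $\mathbb Z$ with parameters $((1-\varepsilon)^2\alpha,(1+\varepsilon)^2\nu,(1-\varepsilon)\bar w)$, tightening $(1+\varepsilon)(c^z,c^u)$ and a bound independent of $n_z$.

*Proof.* Set up Problem 1 with the relaxed data $(1-\varepsilon)\alpha$, $(1+\varepsilon)\nu$, $2\kappa$ and $(1+\varepsilon)(c^z,c^u)$. Gram–Schmidt computes the spaces (9) in polynomially many operations. To construct the nets, divide a bounding cube in orthonormal coordinates into cells of diameter at most $h$, and select a point from each cell that meets the relevant set. Each selection is a quadratic program of bounded size. The number of cells is bounded independently of $n_z$.

Suppose that a certificate for the original data exists, and evaluate it on the samples. In each relaxed LMI (6), the Schur complement of the lower two diagonal blocks is at least $\varepsilon I/((1+\varepsilon)\nu)$. All blocks, and the inverses of these two diagonal blocks, are bounded independently of $n_z$. Thus the LMI holds with a margin independent of $n_z$. The same is true of the relaxed conditions (7), where we use that the original conditions imply $\|C_j\|\le\kappa c_j^z$.

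The relaxed feasible set therefore contains a Frobenius ball whose radius is independent of $n_z$. It lies in a ball of radius $O(\sqrt{n_z})$ in a space of dimension $O(n_z^2)$. In polynomially many operations, the ellipsoid method [19] either finds a feasible point or shows that no such inner ball exists. In the first case, apply Theorem 1(ii) to the relaxed data. In the second, no certificate for the original data exists. ∎

**Remark 4 (Size of the constants).** By (8), $J=O(a^4\kappa^8/(\varepsilon^2\alpha^2\bar w))$. The bound (10) on the number of features is exponential in $J$, and the bound on the number of samples is doubly exponential. If $\dim V_j$ grows polynomially in $j$, each bound loses one exponential. If $a$, $\kappa$, $1/\alpha$ or $1/\bar w$ increases as a dictionary is enlarged, the bounds increase accordingly.

## VII. Analytical Examples

We say that a metric *uses $d$ features* if $M(z)$ depends only on $Tz$ for some matrix $T$ of rank $d$. Theorem 1 bounds the required number of features independently of $n_z$. The examples below show why its restrictions are needed. In all of them, $\mathbb Z$ is the unit ball. For a map that is not bilinear, Definition 1 is read with its Jacobians.

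**Proposition 1 (Lower bounds on the number of features).**

(i) There are quadratic systems without inputs that have certificates with $\bar w=0.01$ and constants independent of $n_z$, but for which every certificate with disturbance radius at least $0.005$ uses more than $n_z/400^2$ features.

(ii) There are bilinear systems with $n_u=n_z$ and $a=2$ that have certificates with constants independent of $n_z$, but for which every certificate uses more than $n_z/2$ features.

(iii) For every integer $m\ge2$, there is a bilinear system with three inputs and $a=6$ that has a certificate with $\kappa,1/\alpha,1/\bar w=O(m)$, but for which every certificate uses more than $2^{m-2}$ features.

*Proof.* We use two observations.

First, suppose that (3) holds for $\omega=0$ with a factor $\varrho\in(0,1)$ in place of $1-\alpha$, and that $M\preceq\mu I$. Then (3) holds for all $\omega$ with $1-\alpha=\sqrt\varrho$ and $\nu=\mu/(1-\sqrt\varrho)$, because

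$$(x+y)^2\le\frac{x^2}{\sqrt\varrho}+\frac{y^2}{1-\sqrt\varrho}. \tag{26}$$

Second, let $\Pi$ be the orthogonal projector onto a subspace of $\mathbb R^n$ of codimension at most $d$. Taking the trace shows that $\|e_j-\Pi e_j\|^2\le d/n$ for some $j$. If $d\le n/2$, the vector $\Pi e_j/(2\Pi_{jj})$ lies in the subspace, has $j$-th entry $1/2$, and has norm at most $1/\sqrt2$.

*(i)* Let $f_i(z)=0.6z_i^2$ and $M(z)=\operatorname{diag}((0.1+|z_i|)^2)$. Along a $0.01$-transition, $|z_i^+|\le0.61$, so

$$1.2|z_i|(0.1+|z_i^+|)\le0.9(0.1+|z_i|).$$

The first observation gives the required certificate.

Suppose that a metric uses $d\le n_z/400^2$ features. Let $\Pi$ project onto $\ker T$, and choose $z=\Pi e_j$ with $\|z-e_j\|\le1/400$. Since $f$ is $1.2$-Lipschitz on $\mathbb Z$ and $f(e_j)=0.6e_j$, the point $z^+:=0.6z$ satisfies $\|z^+-f(z)\|\le1.8/400<0.005$. Now $M(z^+)=M(z)$, while the Jacobian at $z$ has the eigenvalue $1.2z_j>1$. This contradicts (3).

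*(ii)* Let $f_i(z,u)=1.2z_i+(1-2z_i)u_i$, with $\bar w=0.01$ and $\mathbb U$ inside the ball of radius $0.1$. Call coordinate $i$ critical if $|z_i-1/2|\le0.02$. Take diagonal $M$ and $K$, with $(M_{ii},K_{ii})=(4,0)$ at critical coordinates and $(M_{ii},K_{ii})=(1,-1.2/(1-2z_i))$ otherwise.

A critical coordinate moves to within $0.038$ of $0.6$, where it is not critical. Its contraction factor in the weighted norm is therefore at most $1.4/2$. For any other coordinate, the factor is at most $2\cdot0.2$. This gives the required certificate.

If a metric uses $d\le n_z/2$ features, choose $z\in\ker T$ with $z_j=1/2$ and $\|z\|\le1/\sqrt2$. For $u=0$, the successor $1.2z$ lies in $\mathbb Z\cap\ker T$, so the metric is the same at both points. The $j$-th row of $B(z)$ vanishes. Hence the closed-loop Jacobian has the eigenvalue $1.2$ for every gain, contradicting (3).

*(iii)* Put $\varrho:=2^{-1/m}$ and $\mathbb U:=[-1/2,1/2]^3$. The state consists of a scalar $x$ and a vector $\zeta$ indexed by the binary words $s$ of length $|s|<m$. Write $\emptyset$ for the empty word. The undisturbed dynamics are

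$$x^+=(3+2\varrho u_1)x+(1-2\zeta_\emptyset)u_3,\qquad \zeta_s^+=(\tfrac12-u_2)\zeta_{0s}+(\tfrac12+u_2)\zeta_{1s},$$

where entries indexed by words of length $m$ are zero. Assumption 1 holds with $a=6$.

To construct a certificate, let

$$\bar w:=\frac1{576m},\qquad \psi(\zeta):=2^{96\|\zeta\|^2},\qquad \Theta:=\frac{2^{96}}{\varrho(1-\sqrt\varrho)},$$

and define

$$\|\delta\|^2_{M(z)}:=\psi(\zeta)\,\delta x^2+\Theta\sum_s\varrho^{-2|s|}\delta\zeta_s^2.$$

Use $\delta u_1=\delta u_2=0$. Set $\delta u_3=-3\delta x/(1-2\zeta_\emptyset)$ if $|\zeta_\emptyset|\le1/4$, and $\delta u_3=0$ otherwise. Then $\delta x^+=g\,\delta x-2u_3\delta\zeta_\emptyset$, where $|g|\le\varrho$ in the first case and $|g|\le4$ in the second.

By convexity of the square, every $\bar w$-transition satisfies $\|\zeta^+\|^2\le\|\zeta\|^2-\zeta_\emptyset^2+3\bar w$. In both cases it follows that $\psi(\zeta^+)g^2\le\varrho^{3/2}\psi(\zeta)$. Inequality (26) and convexity now give

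$$\psi(\zeta^+)(\delta x^+)^2\le\varrho\psi(\zeta)\delta x^2+\varrho\Theta\,\delta\zeta_\emptyset^2,$$

$$\sum_s\varrho^{-2|s|}(\delta\zeta_s^+)^2\le\varrho^2\sum_{s\ne\emptyset}\varrho^{-2|s|}\delta\zeta_s^2.$$

Thus the squared norm contracts by the factor $\varrho$. Since $I\preceq M\preceq4\Theta I$ and $1/(1-\sqrt\varrho)=O(m)$, the first observation gives a certificate with $\nu=O(m^2)$ and the stated constants.

Now suppose that some certificate uses $d\le2^{m-2}$ features. Apply the second observation within the span of the $2^{m-1}$ coordinates with $|s|=m-1$. This gives a state $z\in\mathbb Z\cap\ker T$, supported on these coordinates, with $\zeta_s=1/2$ for some word $s$. Apply $u_3=0$ and choose $u_2=\pm1/2$ according to the successive letters of $s$. The trajectory stays in $\mathbb Z$ with $x=0$. It has $\zeta_\emptyset=1/2$ after $m-1$ steps and reaches the origin after $m$ steps.

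The choices $u_1=\pm1/2$ do not affect this trajectory or the gains along it. They give

$$\delta x^+=(3\pm\varrho)\delta x+(1-2\zeta_\emptyset)\delta u_3.$$

At each step, one sign yields $|\delta x^+|\ge\varrho|\delta x|$. At the last step the input term vanishes, and the plus sign yields $|\delta x^+|\ge3|\delta x|$. One passage can therefore multiply $|\delta x|$ by at least $3\varrho^{m-1}\ge3/2$.

Since $M(z)=M(0)$, inequality (3) shows that a passage cannot increase $\|\delta\|_{M(0)}$. Start with $\delta x\ne0$ and repeat the passage, each time using the final variation as the new initial variation at $z$. Then $|\delta x|$ diverges while $\|\delta\|_{M(0)}$ stays bounded, a contradiction. ∎

## VIII. Conclusion

For bilinear models on a ball with linear constraints, the number of samples needed to synthesize an RCCM can be bounded independently of the state dimension. This holds once the number of inputs, the constraint rank, the norm bounds, the rate, a positive disturbance radius and the accuracy are fixed. The sampled problem is feasible whenever any certificate with these constants exists. Its solutions yield smooth certificates on the whole domain, with tubes for the physical constraints that are arbitrarily close to the original ones.

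Proposition 1 shows that the number of linear features must be exponential in the fixed constants in the worst case. Whether the number of samples must be doubly exponential remains open. It would also be useful to identify dictionaries for which the spaces (9) grow slowly enough to make the construction practical.

## References

[1] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, no. 6, 1998.

[2] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.

[3] I. R. Manchester and J.-J. E. Slotine, "Robust control contraction metrics: A convex approach to nonlinear state-feedback $H^\infty$ control," *IEEE Control Syst. Lett.*, vol. 2, no. 3, 2018.

[4] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, vol. 155, 2023.

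[5] T. O. de Jong and M. Lazar, "Tube MPC for bilinear Koopman models using robust control contraction metrics," arXiv:2607.29538, 2026.

[6] E. M. Aylward, P. A. Parrilo, and J.-J. E. Slotine, "Stability and robustness analysis of nonlinear systems via contraction metrics and SOS programming," *Automatica*, vol. 44, no. 8, 2008.

[7] P. Giesl and S. Hafstein, "Construction of a CPA contraction metric for periodic orbits using semidefinite optimization," *Nonlinear Anal.*, vol. 86, 2013.

[8] D. Sun, S. Jha, and C. Fan, "Learning certified control using contraction metric," in *Proc. Conf. Robot Learning*, 2020.

[9] N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, and V. Sindhwani, "Learning stability certificates from data," in *Proc. Conf. Robot Learning*, 2020.

[10] A. Harapanahalli, S. Coogan, and A. Davydov, "Learning certified neural network controllers using contraction and interval analysis," arXiv:2603.28011, 2026.

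[11] H. Stein Shiromoto, M. Revay, and I. R. Manchester, "Distributed nonlinear control design using separable control contraction metrics," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 4, 2019.

[12] L. Grüne, "Computing Lyapunov functions using deep neural networks," *J. Comput. Dyn.*, vol. 8, no. 2, 2021.

[13] Y. Higuchi and K. Sato, "Bilinear Koopman-based robust model predictive control for unknown nonlinear systems via contraction metrics," arXiv:2607.25658, 2026.

[14] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, no. 2, 2006.

[15] E. Le Corronc, A. Girard, and G. Goessler, "Mode sequences as symbolic states in abstractions of incrementally stable switched systems," in *Proc. IEEE Conf. Decision and Control*, 2013.

[16] Z. Bai and D. Skoogh, "A projection method for model reduction of bilinear dynamical systems," *Linear Algebra Appl.*, vol. 415, 2006.

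[17] W. Arveson, "Notes on extensions of $C^*$-algebras," *Duke Math. J.*, vol. 44, no. 2, 1977.

[18] C. A. Akemann and G. K. Pedersen, "Ideal perturbations of elements in $C^*$-algebras," *Math. Scand.*, vol. 41, 1977.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
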